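# Unique Equilibria for Inverse Linear-quadratic Dynamic Non-cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse linear-quadratic game is usually considered solved once cost weights are found for which the observed feedback laws form a Nash equilibrium. We ask whether the weights can be chosen so that these laws form the *only* equilibrium in stabilizing linear feedback laws. We work in discrete time and allow indefinite state and cross weights. For almost every game, the answer is yes for each of its equilibria in two cases. The first is two players with scalar inputs, where the new game is a team game or a zero-sum game. The second is $N\ge3$ players with $n$ states, $m$ inputs in total and $(N-1)(n-m+1)\ge n$, which for scalar inputs means $n>N$. In the second case small perturbations can destroy the equilibrium, but a variant of the construction robustly keeps all equilibria within any prescribed distance of the observed one. Indefinite weights cannot be avoided. For scalar inputs and every $n\ge1$, $N\ge2$, there is an open set of games with an equilibrium that no positive semi-definite weights reproduce without producing at least $N$ further equilibria.

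## 1. Introduction

In an inverse dynamic game one observes the players' feedback laws and looks for costs that explain them. Martirosyan and Cao [1] study this problem for discrete-time linear-quadratic (LQ) games. They call two games equivalent if the games share a Nash equilibrium (NE), and they show how to obtain further equivalent games by trading state weights against possibly indefinite cross weights. Sharing one equilibrium is a weak requirement. Someone who solves the recovered game, to predict or imitate the players, may find a different equilibrium. This raises the question of whether the freedom left by the inverse problem can be spent on removing all other equilibria.

Inverse optimal control goes back to Kalman [2] and, for several inputs, to Jameson and Kreindler [3]. For differential games, Inga et al. [4] describe the weights that make a given profile an equilibrium, and Huang, Zhang and Zhu [5] give a frequency-domain test for their existence. These results do not exclude other equilibria. Kumar and Reddy [6] exhibit identified costs with a second, unobserved equilibrium, and in their example a diagonal restriction on the weights happens to remove it. A prescribed equilibrium can be made unique in finite zero-sum Markov games by changing rewards [7], and under an index condition in finite games by adding strategies [8]. In an LQ game the strategies are fixed and a few quadratic weights must do all the work. We know of no earlier published result of this kind for general-sum, infinite-horizon LQ games.

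We prove that almost every game has the following property when there are two players with scalar inputs, or when $(N-1)(n-m+1)\ge n$: each of its equilibria is the only equilibrium of an equivalent game, possibly with indefinite weights (Theorem 3). For two such players, the equivalent game is a team game or a zero-sum game, and the sign of one number decides which (Theorem 1). For more players, we add cost terms that leave the observed equilibrium in place but deny a player any best response when the others move away from it (Theorem 2). With scalar inputs, semi-definite weights fail on an open set of games in every dimension (Theorem 4).

The tools we borrow are Kalman's frequency identity [2], the symmetry condition of [3], and the modification of a cost by a storage function [9]. Fitting a single cost to an equilibrium also appears in work on potential games [10]. Removing unwanted equilibria by denying best responses is an idea from implementation theory, where Maskin's mechanism [11] likewise uses at least three agents.

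Section 2 states the problems. Section 3 constructs games with a unique equilibrium, and Section 4 treats semi-definite weights. Section 5 gives examples, and Section 6 lists the cases left open.

## 2. Problem formulation

*Notations*: The conjugate transpose is $M^*$. For $D$ of full column rank, $D^+=(D^\top D)^{-1}D^\top$. A matrix is stable if its eigenvalues lie in the open unit disk, and for stable $F$ we put $\mathcal L_F(M)=\sum_{k\ge0}(F^k)^\top MF^k$. We write $B=[B_1,\dots,B_N]$ and stack the gains $K_i$ into $K$. The subscript $-i$ omits the block of player $i$. The first unit vector of $\mathbb R^{m_i}$ is $e_i$, and $v_1,\dots,v_n$ is the standard basis of $\mathbb R^n$.

### 2.1. LQ discrete-time dynamic games

There are $N\ge2$ players and the dynamics are
$$x(k+1)=Ax(k)+\sum_{j=1}^NB_ju_j(k),\qquad x\in\mathbb R^n,\quad u_j\in\mathbb R^{m_j},\quad m=\sum_jm_j .$$
Player $i$ minimizes $J_i=\sum_{k\ge0}\ell_i(x(k),u(k))$, where
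$$\ell_i(x,u)=x^*Q_ix+\sum_ju_j^*R_{ij}u_j .$$
As in [1], the weights are real symmetric and $R_{ii}>0$. A *game* is a tuple $(A,\mathbf B,\mathbf Q,\mathbf R)$. It is *semi-definite* if all $Q_i$ and $R_{ij}$ are positive semi-definite.

The players use laws $u_i=-K_ix$, and a profile $K$ is admissible if $F_K=A-BK$ is stable. An admissible profile is an NE if no player can lower its cost, from any initial state, by changing its own gain while keeping the profile admissible. All uniqueness statements refer to this class of strategies. For admissible $K$, put
$$P_i=\mathcal L_{F_K}\Big(Q_i+\sum_jK_j^\top R_{ij}K_j\Big),\quad \Gamma_i=R_{ii}K_i-B_i^\top P_iF_K,\quad H_i=R_{ii}+B_i^\top P_iB_i .$$
The next lemma is standard. We prove it because our weights may be indefinite.

**Lemma 1.** *An admissible $K$ is an NE if and only if $\Gamma_i=0$ and $H_i\ge0$ for all $i$. At an NE the following hold.*

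*(a) If $F_K$ is invertible, then $H_i=R_{ii}(I+K_iF_K^{-1}B_i)$.*

*(b) Let $|z|=1$, and let complex $x,u$ satisfy $zx=Ax+Bu$ and $u_{-i}=-K_{-i}x$. Then*
$$\ell_i(x,u)=(u_i+K_ix)^*H_i(u_i+K_ix)\ge0. \tag{1}$$

*Proof.* An admissible change of $K_i$ to $K_i+\delta$ changes $P_i$ by
$$\mathcal L_{F_K-B_i\delta}\big(\delta^\top H_i\delta+\delta^\top\Gamma_i+\Gamma_i^\top\delta\big).$$
This proves sufficiency. For necessity, take $\delta=-\epsilon\Gamma_i$ with small $\epsilon>0$ to get $\Gamma_i=0$. Then take small $\delta$ of rank one to get $H_i\ge0$.

Part (a) follows from $B_i^\top P_i=R_{ii}K_iF_K^{-1}$. For (b), put $h=u_i+K_ix$, so that $zx=F_Kx+B_ih$. Evaluating the form $P_i$ on both sides and using $\Gamma_i=0$ gives
$$x^*(P_i-F_K^\top P_iF_K)x=2\operatorname{Re}h^*R_{ii}K_ix+h^*B_i^\top P_iB_ih .$$
The left side equals $\ell_i(x,u)-h^*R_{ii}h+2\operatorname{Re}h^*R_{ii}K_ix$, which gives (1). ∎

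An NE is *regular* if all $H_i>0$ and the derivative of $K\mapsto\Gamma=(\Gamma_1,\dots,\Gamma_N)$ is invertible there. By the implicit function theorem, a regular NE extends continuously to an NE of every nearby game.

### 2.2. The inverse problem

Let $K_o$ be an NE of an observed game, and write $F=A-BK_o$.

**Definition 1.** A game is *equivalent* to the observed one if it has the same dynamics and has $K_o$ as an NE.

This is the definition of [1], with the shared equilibrium specified.

**Problem formulation 1.** Find an equivalent game whose only NE is $K_o$.

**Problem formulation 2.** Decide whether such a game can, at least generically, be chosen semi-definite.

## 3. Problem 1: Games with a unique equilibrium

We use one elementary fact twice. If $D$ has full column rank and $YD$ is symmetric, then $D^\top P=Y$ has the symmetric solution
$$P=D^{+\top}Y+Y^\top D^+-D^{+\top}YDD^+. \tag{2}$$

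### 3.1. Two players with scalar inputs

At an NE we have $A=(I+\sum_iB_iR_{ii}^{-1}B_i^\top P_i)F$. Hence $F$ is invertible whenever $A$ is, and we can define $M=K_oF^{-1}B$.

**Theorem 1.** *Let $N=2$ and $m_1=m_2=1$. Suppose that $A$ is invertible, $\operatorname{rank}B=2$ and $M_{12}M_{21}\ne0$. Put $\sigma=\operatorname{sign}(M_{12}M_{21})$. There is an equivalent game with $J_2=\sigma J_1$, and $K_o$ is its only NE. No equivalent game has $J_2=-\sigma J_1$.*

*Proof.* Let $R=\operatorname{diag}(1,M_{12}/M_{21})$, so that $RM$ is symmetric. By (2), there is a symmetric $P$ with $B^\top PF=RK_o$. Set
$$Q=P-F^\top PF-K_o^\top RK_o,\qquad \ell_1=x^*Qx+u^*Ru,\qquad \ell_2=\sigma\ell_1 .$$
Both players have a positive weight on their own input. At $K_o$ we have $P_1=P$, $P_2=\sigma P$ and $\Gamma=0$. Each $H_i$ is a positive multiple of $1+M_{ii}$, which is non-negative by Lemma 1(a) for the observed game. Thus $K_o$ is an NE.

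Let $K'$ be any NE, with closed loop $F'$ and with $P'$ the value matrix of player 1. The two equations $\Gamma_i=0$ together read $RK'=B^\top P'F'$. Therefore $P=Q+A^\top PF$ and $P'=Q+F'^\top P'A$, and
$$P-P'=(F'+BK')^\top PF-F'^\top P'(F+BK_o)=F'^\top(P-P')F .$$
Both closed loops are stable, so $P'=P$. This is the usual uniqueness argument for stabilizing Riccati solutions.

Now $K'$ and $K_o$ both solve $(R+B^\top PB)K=B^\top PA$. The matrix $R+B^\top PB=R(I+M)$ is invertible, because $\det(I+M)=\det A/\det F$. Hence $K'=K_o$.

Finally, suppose an equivalent game has $J_2=\lambda J_1$ with $\lambda=\pm1$. Then $B^\top P_1B=\operatorname{diag}(R_{11},R_{12})M$ is symmetric, so $R_{12}$ has sign $\sigma$. Since $R_{22}=\lambda R_{12}>0$, we get $\lambda=\sigma$. ∎

**Remark 1.** The same construction solves Problem 1 for $n=1$ and any number of players with scalar inputs, provided $A\prod_jB_jK_{j,o}\ne0$. Take $P=1$ and $R=\operatorname{diag}(r_j)$ with $r_j=B_jF/K_{j,o}$, and give player $i$ the stage cost $\operatorname{sign}(r_i)(x^*Qx+u^*Ru)$.

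### 3.2. The construction for three or more players

With three or more players, a diagonal matrix generally cannot symmetrize $M$, so another method is needed. Put
$$G(z)=(zI-F)^{-1},\qquad T=G(1),\qquad b_i=B_ie_i,\qquad g_i(z)=G(z)b_i .$$

Let $\mathcal Z_i$ be the linear space of pairs $\nu=(X,S)$, where $X$ is a symmetric $n\times n$ matrix with $XB_i=0$, and $S=\operatorname{diag}(S_j)_{j\ne i}$ has symmetric $m_j\times m_j$ blocks. *Adding $\nu$* to the cost of player $i$ means
$$Q_i\to Q_i+X-F^\top XF-K_{-i,o}^\top SK_{-i,o},\qquad R_{ij}\to R_{ij}+S_j\quad(j\ne i).$$
The case $X=0$ is the transformation in [1, Proposition 1]. Define
$$E_\nu=B_{-i}^\top XF-SK_{-i,o},$$
$$\Pi_\nu(z)=S+B_{-i}^\top XB_{-i}+E_\nu G(z)B_{-i}+\big(E_\nu G(z)B_{-i}\big)^* .$$

For $|z|=1$, $\theta\in\mathbb C$ and $w\in\mathbb C^{m-m_i}$, the *test signal* of player $i$ is
$$x=\theta g_i(z)+G(z)B_{-i}w,\qquad u_i=-K_{i,o}x+\theta e_i,\qquad u_{-i}=-K_{-i,o}x+w. \tag{3}$$
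It satisfies $zx=Ax+Bu$. The vector $w$ measures how far the other players are from their observed laws.

**Lemma 2.** *Adding $\nu\in\mathcal Z_i$ leaves $\Gamma$ and $H_i$ at $K_o$ unchanged, so it produces an equivalent game. On the signal (3), it adds to $\ell_i$ the amount*
$$2\operatorname{Re}\big(\theta\,w^*E_\nu g_i(z)\big)+w^*\Pi_\nu(z)w. \tag{4}$$

*Proof.* At $K_o$ the matrix $P_i$ becomes $P_i+X$, and $B_i^\top X=0$. This gives the first claim. Since $|z|=1$ and $Xb_i=0$,
$$x^*Xx=(Fx+B_{-i}w)^*X(Fx+B_{-i}w).$$
The added stage cost is therefore $2\operatorname{Re}w^*E_\nu x+w^*(S+B_{-i}^\top XB_{-i})w$. Substituting $x$ from (3) gives (4). ∎

Put $d=n-m+1$ and $V_i=[Tb_i,T^2b_i,\dots,T^db_i]$. The construction needs the following rank conditions, which Section 3.4 shows to be generic when $(N-1)d\ge n$.

**Assumption 1.** We have $d\ge1$, and:

(a) $F$ is invertible;

(b) for each $j$, the columns of the matrices $V_i$ with $i\ne j$ span $\mathbb R^n$;

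(c) for each $i$, the linear map $\nu\mapsto(E_\nu V_i,\Pi_\nu(1))$ sends $\mathcal Z_i$ onto all pairs of a real $(m-m_i)\times d$ matrix and a real symmetric matrix of size $m-m_i$.

**Lemma 3.** *Under Assumption 1, there is a set $\Omega$ of $d$ points on the unit circle with the following properties.*

*(i) Each $\Sigma_j=\sum_{i\ne j}\sum_{z\in\Omega}g_i(z)g_i(z)^*$ is real and positive definite.*

*(ii) For each $i$, some $\nu_i\in\mathcal Z_i$ has $E_{\nu_i}g_i(z)=0$ and $\Pi_{\nu_i}(z)\le-I$ for all $z\in\Omega$.*

*(iii) For each $i$ and each real $(m-m_i)\times n$ matrix $C$, some $\hat\nu\in\mathcal Z_i$ has $E_{\hat\nu}g_i(z)=Cg_i(z)$ for all $z\in\Omega$.*

*Proof.* For small $\epsilon>0$, take $\Omega=\{e^{\mathrm i\epsilon(2l-d-1)}:1\le l\le d\}$. This set is closed under conjugation, so $\Sigma_j$ and the polynomial $q(s)=\prod_{z\in\Omega}(z-s)$ are real. The real matrix
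$$V_i^\epsilon=q(F)^{-1}(I-F)^dV_i$$
tends to $V_i$ as $\epsilon\to0$. Its complex column space is $\{q(F)^{-1}h(F)b_i:\deg h<d\}$. By partial fractions, this is the span of the vectors $g_i(z)$, $z\in\Omega$.

For small $\epsilon$, conditions (b) and (c) remain true with $V_i^\epsilon$ in place of $V_i$. This gives (i) and (iii). Let $\nu_i$ be the minimum-norm solution of
$$E_{\nu_i}V_i^\epsilon=0,\qquad \Pi_{\nu_i}(1)=-2I. \tag{5}$$
It stays bounded as $\epsilon\to0$, because the limiting linear map is onto. Hence $\Pi_{\nu_i}(z)\to-2I$ for $z\in\Omega$, which gives (ii). ∎

Large multiples of the $\nu_i$ will push every equilibrium close to $K_o$. To remove the nearby equilibria as well, we need a correction.

Write $K=K_o-L$. For $L$ near zero and $z\in\Omega$, define
$$x_{iz}=(zI-F-B_{-i}L_{-i})^{-1}b_i,\qquad w_{iz}=L_{-i}x_{iz},\qquad h_{iz}=e_i-L_ix_{iz}, \tag{6}$$
$$\hat H_i(L)=R_{ii}\big(I+(K_{i,o}-L_i)(F+BL)^{-1}B_i\big).$$
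The test signal with $\theta=1$ and $w=w_{iz}$ has state $x_{iz}$. Call its input $u_{iz}$. With $\ell_i$ the stage costs of the starting game, let
$$\varphi(L)=\sum_i\sum_{z\in\Omega}\Big[\ell_i(x_{iz},u_{iz})-\operatorname{Re}h_{iz}^*\hat H_i(L)h_{iz}\Big].$$
This function is smooth near zero, and $\varphi(0)=0$ by Lemma 1. Thus there are real matrices $\Lambda_j$ with
$$\varphi(L)=\sum_j\operatorname{tr}(L_j^\top\Lambda_j)+O(\|L\|^2). \tag{7}$$

**Algorithm 1.**

1. Start from any game that has $K_o$ as an NE.
2. Choose $\Omega$ and compute the $\nu_i$ from (5).
3. Put $C_j=-\tfrac12\Lambda_j\Sigma_j^{-1}$. By Lemma 3(iii), choose $\hat\nu_i\in\mathcal Z_i$ with $E_{\hat\nu_i}g_i(z)=C_{-i}g_i(z)$ on $\Omega$.
4. Add $\hat\nu_i+t\nu_i$ to the cost of each player $i$. Call the resulting game $\mathcal G_t$.

### 3.3. Uniqueness and perturbations

The next lemma needs no prior bound on the equilibrium.

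**Lemma 4.** *Let Assumption 1 hold, and let $\mathcal B$ be a bounded set of games with the observed dynamics. There are constants $c_0,c_1,t_0>0$ with the following property. Take a game in $\mathcal B$, add $t\nu_i$ to the cost of each player $i$ with $t\ge t_0$, and let $K=K_o-L$ be any NE of the result. Then the vectors (6) are defined, and $\omega^2=\sum_{i,z}\|w_{iz}\|^2$ satisfies*
$$\|L\|\le2c_1\omega,\qquad \omega^2\le2c_0Nd/t. \tag{8}$$

*Proof.* Before the addition, the stage cost of a test signal with $z\in\Omega$ is at most $c_0(|\theta|^2+\|w\|^2)$, uniformly over $\mathcal B$.

Fix $i$ and $z\in\Omega$. The homogeneous system
$$w=L_{-i}\big(\theta g_i(z)+G(z)B_{-i}w\big) \tag{9}$$
has one more unknown than equations, so it has a nonzero solution $(\theta,w)$. The corresponding test signal has $u_{-i}=-K_{-i}x$. By (1), (4) and Lemma 3(ii),
$$0\le c_0(|\theta|^2+\|w\|^2)-t\|w\|^2 .$$
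For $t\ge2c_0$ this forces $\theta\ne0$. Normalize $\theta=1$ and call the solution $w_{iz}$. Then $\|w_{iz}\|^2\le2c_0/t$, which is the second bound in (8).

For $j\ne i$, equation (9) gives $L_jg_i(z)=(w_{iz})_j-L_jG(z)B_{-i}w_{iz}$. Moreover,
$$L_j=\sum_{i\ne j}\sum_{z\in\Omega}L_jg_i(z)g_i(z)^*\Sigma_j^{-1}.$$
Hence $\|L\|\le c_1(1+\|L\|)\omega$, with $c_1$ independent of $t$ and $K$. For large $t$ we have $c_1\omega\le\frac12$, and the first bound follows. In particular $L$ is small, so the solution of (9) with $\theta=1$ is the one in (6). ∎

**Theorem 2.** *Under Assumption 1, $K_o$ is the only NE of $\mathcal G_t$ for all sufficiently large $t$.*

*Proof.* By Lemma 2, $K_o$ is an NE of $\mathcal G_t$. For $L$ near zero, define
$$\psi(L)=\varphi(L)+\sum_{i,z}\Big[2\operatorname{Re}w_{iz}^*C_{-i}g_i(z)+w_{iz}^*\Pi_{\hat\nu_i}(z)w_{iz}\Big].$$
Since $w_{iz}=L_{-i}g_i(z)+O(\|L\|^2)$, the linear part of the sum is
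$$2\sum_j\operatorname{tr}(L_j^\top C_j\Sigma_j)=-\sum_j\operatorname{tr}(L_j^\top\Lambda_j).$$
It cancels the linear part of (7). So $|\psi(L)|\le c_2\|L\|^2$ in a neighborhood of zero. Neither the neighborhood nor $c_2$ depends on $t$.

Let $K=K_o-L$ be any NE of $\mathcal G_t$. Apply Lemma 4, with $\mathcal B$ consisting of the starting game with the $\hat\nu_i$ added. For large $t$, the matrix $L$ lies in the above neighborhood and $F+BL$ is invertible. The weights $R_{ii}$ have not changed, so Lemma 1(a) gives $H_i=\hat H_i(L)$. The key point is that this expression does not involve $t$.

Apply (1) in $\mathcal G_t$ to the signals $(x_{iz},u_{iz})$ and sum over $i$ and $z$. By (4),
$$0=\psi(L)+t\sum_{i,z}w_{iz}^*\Pi_{\nu_i}(z)w_{iz}\le c_2\|L\|^2-t\omega^2\le(4c_1^2c_2-t)\,\omega^2. \tag{10}$$
For $t>4c_1^2c_2$ we obtain $\omega=0$. Then $L=0$ by (8). ∎

**Remark 2.** The equilibrium of $\mathcal G_t$ is degenerate. Replace each $Q_i$ by $Q_i-\eta I$ with $0<\eta\le1$, and include these games in $\mathcal B$. The sum in (10) acquires the negative term $-\eta\sum\|x_{iz}\|^2$, so for large $t$ the perturbed game has no NE. Dropping the correction gives a robust approximate version.

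**Proposition 1.** *Let Assumption 1 hold, and let $K_o$ be regular in the observed game. For each $\rho>0$, there is an equivalent game with the following property. Every game with the same dynamics and sufficiently close weights has an NE, and all its equilibria are within distance $\rho$ of $K_o$.*

*Proof.* Add $t\nu_i$ to the observed costs. Since $\Gamma$ is affine in $t$, the determinant of its derivative at $K_o$ is a polynomial in $t$. It is nonzero at $t=0$, hence for all large $t$. The $H_i$ do not change. So $K_o$ is regular for large $t$, and nearby games have an NE. Lemma 4, with $\mathcal B$ a bounded neighborhood of the observed weights, places all their equilibria within $O(t^{-1/2})$ of $K_o$. ∎

### 3.4. Genericity

**Lemma 5.** *If $(N-1)d\ge n$, there is a nonzero polynomial $p(F,B,K_o)$ such that Assumption 1 holds whenever $p\ne0$.*

*Proof.* The hypothesis implies $d\ge2$. Indeed, $d=1$ would give $n=m\ge N$.

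When $B_i$ has full column rank, the symmetric matrices with $XB_i=0$ are $(I-B_iB_i^+)Y(I-B_iB_i^+)$ with $Y$ symmetric. So (b) and (c) say that certain matrices, rational in $(F,B,K_o)$, have full row rank. It is enough to give one example for each condition and each index. We then multiply $\det F$ by the numerators and denominators of the resulting nonzero minors. The examples need not be stable, and we specify them by an invertible $T$, with $F=I-T^{-1}$.

For (b), let $T$ be the cyclic shift on $\mathbb R^n$, and let the $b_i$ with $i\ne j$ be $v_1,T^dv_1,\dots,T^{(N-2)d}v_1$. The columns of the $V_i$ are then $T^lv_1$ for $1\le l\le(N-1)d$, and these span $\mathbb R^n$.

For (c), let $b_i=v_1$, and let the other $m-1$ columns of $B$ be $v_{d+1},\dots,v_n$. Let $T$ shift $v_1,\dots,v_d$ cyclically and act as $2I$ on $v_{d+1},\dots,v_n$. Take $K_{j,o}=e_jv_1^\top$ for $j\ne i$. Put $y_l=B_{-i}^\top Xv_l$, so that $y_1=0$. Using $FT=T-I$, we find
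$$E_\nu V_i=\big[\,y_2-y_1,\ \dots,\ y_d-y_{d-1},\ -y_d-(S_je_j)_{j\ne i}\,\big],$$
$$\Pi_\nu(1)=3B_{-i}^\top XB_{-i}+S .$$
The vectors $y_2,\dots,y_d$ and the symmetric matrix $B_{-i}^\top XB_{-i}$ are independent free blocks of $X$. Choosing first the $y_l$, then $S$, and then $B_{-i}^\top XB_{-i}$ reaches any target. ∎

**Theorem 3.** *Suppose the dimensions satisfy one of the following conditions:*

*(i) all inputs are scalar, and $N=2$ or $n=1$;*

*(ii) $(N-1)(n-m+1)\ge n$.*

*Then, for Lebesgue-almost every game $(A,\mathbf B,\mathbf Q,\mathbf R)$, every NE is regular and is the only NE of some equivalent game.*

*Proof.* In each case there is a nonzero polynomial $p(F,B,K_o)$ whose non-vanishing implies the hypotheses of Theorem 1, Remark 1 or Theorem 2. We must show that, for almost every game, $p$ is nonzero at every NE.

Consider tuples $(F,\mathbf B,P_1,\dots,P_N,\mathbf R)$ with $P_i$ symmetric and $R_{ii}>0$. Set
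$$K_i=R_{ii}^{-1}B_i^\top P_iF,\qquad A=F+BK,\qquad Q_i=P_i-F^\top P_iF-\sum_jK_j^\top R_{ij}K_j .$$
This defines a smooth map from tuples to games, between open sets of equal dimension. By Lemma 1, every pair of a game and one of its equilibria comes from a tuple.

The triples $(F,B,K)$ obtained in this way include a nonempty open set. Indeed, $m_i\le n$ in both cases. Suppose that $F$ is invertible, each $B_i$ has full column rank, and each $K_iF^{-1}B_i$ has distinct real eigenvalues, with eigenvector matrix $U_i$. Then $R_{ii}=(U_iU_i^\top)^{-1}$ makes $R_{ii}K_iF^{-1}B_i$ symmetric, and (2) supplies $P_i$.

Consequently,
$$p(F,B,K)\,\det F\,\prod_i\det P_i\det H_i$$
is a nonzero rational function of the tuple. Its zero set has measure zero, and so does the image of that set among games. For any game outside the image, every NE has $p\ne0$, $H_i>0$, and invertible $F$ and $P_i$. This proves the uniqueness claim.

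For regularity, view $\Gamma$ as a function of the game and of an admissible $K$, on the open set where $F_K$ and all $P_i$ are invertible. Changing each $B_i$ by $\delta B_i$ and $A$ by $\sum_i\delta B_iK_i$ fixes $F_K$ and the $P_i$. It changes $\Gamma_i$ by $-\delta B_i^\top P_iF_K$, which is arbitrary. So $\Gamma$ is a submersion. Sard's theorem, applied to the projection of $\Gamma^{-1}(0)$ onto the games, shows that for almost every game the derivative in $K$ is invertible at every zero in this open set. ∎

**Remark 3.** Condition (ii) forces $N\ge3$. It holds whenever $N\ge3$ and $n\ge2m-2$. For $N\ge3$ players with scalar inputs, it is equivalent to $n>N$. Under (ii), Proposition 1 also applies to every NE of almost every game.

**Remark 4.** If $(N-1)(n-m)\ge n$, it is enough to change the state weights. Take $d=n-m$ and use only pairs with $S=0$. Sections 3.2 and 3.3 are unchanged, and so is the argument for (b) in Lemma 5. The example for (c) reaches its first $n-m$ columns and $\Pi_\nu(1)$ with $S=0$.

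## 4. Problem 2: Semi-definite weights

The algorithms of [1] start from semi-definite weights and add positive semi-definite increments. The next theorem therefore applies to any equivalent game they converge to.

**Theorem 4.** *Let $n\ge1$, $N\ge2$, and let all inputs be scalar. There is a nonempty open set of games, with all $Q_i$ and $R_{ij}$ positive definite, in which every game has an NE $K_o$ with the following property. Every semi-definite equivalent game has at least $N$ equilibria besides $K_o$.*

*Proof.* We first build a reference game with $N+1$ regular equilibria. Choose distinct numbers $0<\mu_2,\dots,\mu_n<f<1$, and put
$$\bar F=\operatorname{diag}(f,\mu_2,\dots,\mu_n),\qquad b=(1,\dots,1)^\top,\qquad \kappa=\frac1f-f,\qquad a=f+N\kappa>1 .$$
The reference game has
$$A=\bar F+N\kappa\,bv_1^\top,\qquad B_i=b,\qquad Q_i=0,\qquad R_{ii}=1,\qquad R_{ij}=0\ \ (j\ne i).$$

For each $i$, consider the profile $K_i=(a-1/a)v_1^\top$, $K_{-i}=0$. Its closed loop has eigenvalues $1/a,\mu_2,\dots,\mu_n$. We have $P_i=(a^2-1)v_1v_1^\top$ and $P_j=0$ for $j\ne i$, so $\Gamma=0$ and all $H_j>0$. A variation $\delta$ of the gains changes $\Gamma_j$ by $\delta_j$ for $j\ne i$, and changes $\Gamma_i$ by $a^2\delta_i$ plus terms in $\delta_{-i}$. These $N$ equilibria are therefore regular.

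Next consider the symmetric profile $\bar K_i=\kappa v_1^\top$. Its closed loop is $\bar F$, and $P_i=\pi v_1v_1^\top$ with $\pi=\kappa/f$. Again $\Gamma=0$ and $H_i>0$. Differentiation gives
$$\delta\Gamma_i=(1+\pi)\delta_i+\mathcal T\Big(\sum_{j\ne i}\delta_j\Big),$$
where, for a row vector $s$,
$$\mathcal T(s)=\pi s+\kappa\,s(I-f\bar F)^{-1}\big(f\,bv_1^\top+\bar F\big).$$
The map $\mathcal T$ is triangular. Its eigenvalues $\tau$ are $\pi+2$ and the numbers $\pi+\kappa\mu_l/(1-f\mu_l)\in(\pi,\pi+1)$. The derivative of $\Gamma$ has eigenvalues $1+\pi-\tau$ and $1+\pi+(N-1)\tau$, none of which is zero. So $\bar K$ is regular as well.

There are thus a neighborhood $\mathcal U$ of the reference game and a neighborhood $\mathcal V$ of $\bar K$ such that every game in $\mathcal U$ has $N$ distinct equilibria outside $\mathcal V$. For an observed game close to the reference game, let $K_o\in\mathcal V$ be the continuation of $\bar K$. Its closed loop $F$ is close to $\bar F$, hence invertible.

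Take any semi-definite equivalent game, with weights $Q_i',R_{ij}'$. Rescale each cost so that $R_{ii}'=1$, which does not change the equilibria. Let $W_i=\sum_{k\ge0}F^kB_iB_i^\top(F^k)^\top$. Lemma 1(a) gives $B_i^\top P_i'B_i=K_{i,o}F^{-1}B_i$, that is,
$$\operatorname{tr}(W_iQ_i')+\sum_{j\ne i}R_{ij}'K_{j,o}W_iK_{j,o}^\top=K_{i,o}F^{-1}B_i-K_{i,o}W_iK_{i,o}^\top. \tag{11}$$

Let the observed game tend to the reference game. The right side of (11) tends to $\kappa/f-\kappa^2/(1-f^2)=0$. The matrix $W_i$ tends to a positive definite matrix, because $(\bar F,b)$ is controllable, and $K_{j,o}\to\kappa v_1^\top\ne0$. All terms on the left are non-negative. Hence $Q_i'$ and $R_{ij}'$, $j\ne i$, tend to zero, uniformly over all rescaled semi-definite equivalent games.

For observed games close enough to the reference game, all these equivalent games therefore lie in $\mathcal U$. Each has $N$ equilibria outside $\mathcal V$. The sufficiently close observed games with positive definite weights form the required open set. ∎

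## 5. Examples

### 5.1. A non-cooperative game that is also a team game

The two-player simulation in [1, Section 5.2] has different costs for the two players, with
$$A=\begin{pmatrix}0.77&0.36\\0&0.85\end{pmatrix},\quad B=\begin{pmatrix}0.15&0.17\\0.43&0.31\end{pmatrix},\quad K_o=\begin{pmatrix}0.1953&0.9638\\0.1839&0.2254\end{pmatrix}.$$
Here $M_{12}\approx0.831$ and $M_{21}\approx0.245$, so $\sigma=1$. By Theorem 1, $K_o$ is the only NE of a game in which both players minimize the same cost. Its rounded weights are
$$Q\approx\begin{pmatrix}4.6&-2.9\\-2.9&4.0\end{pmatrix},\qquad R\approx\operatorname{diag}(1,\,3.4).$$
Thus the observed gains do not reveal that the players' interests differ.

### 5.2. A negative weight removes two equilibria

Let $n=1$, $N=2$, $A=7/2$, $B_1=B_2=1$ and $K_o=(3/2,3/2)$. By (11), the only semi-definite equivalent game, up to scaling, has $\ell_i=u_i^2$. It also has the equilibria $(45/14,0)$ and $(0,45/14)$. By Remark 1, the team game with
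$$\ell_1=\ell_2=-\tfrac94x^2+u_1^2+u_2^2$$
has $K_o$ as its only NE.

### 5.3. Exceptional games exist

If $A=0$, replacing $K$ by $-K$ preserves $P_i$ and $H_i$ and reverses the sign of $\Gamma_i$. A nonzero equilibrium is then never unique, whatever the weights. Such equilibria do occur. Take $n=N=2$, $B=I$, $R_{ii}=1$, $R_{12}=R_{21}=0$ and
$$Q_1=\begin{pmatrix}0.97&-2.03\\-2.03&4.97\end{pmatrix},\qquad Q_2=\begin{pmatrix}4.97&-2.03\\-2.03&0.97\end{pmatrix}.$$
Both state weights are positive definite, and $K_1=K_2=(-0.1,-0.1)$ is an NE by Lemma 1. So "almost every" cannot be replaced by "every" in Theorem 3.

## 6. Conclusions

In the dimensions covered by Theorem 3, every equilibrium of almost every game is the only equilibrium of an equivalent game. By Theorem 4, the indefinite weights permitted in [1] are sometimes needed for this, even on open sets of games with positive definite weights.

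We have not settled two players with vector inputs, or three or more players with $n\ge2$ and $(N-1)(n-m+1)<n$. For three or more players, we obtain either exact uniqueness or robust approximate uniqueness. Whether a generic observed equilibrium can be made unique and regular in the same game remains open.

## References

[1] E. Martirosyan, M. Cao, Reinforcement learning for inverse linear-quadratic dynamic non-cooperative games, arXiv:2311.03044 (2023).

[2] R. E. Kalman, When is a linear control system optimal?, *J. Basic Eng.* 86 (1964) 51–60.

[3] A. Jameson, E. Kreindler, Inverse problem of linear optimal control, *SIAM J. Control* 11 (1973) 1–19.

[4] J. Inga, E. Bischoff, T. L. Molloy, M. Flad, S. Hohmann, Solution sets for inverse non-cooperative linear-quadratic differential games, *IEEE Control Syst. Lett.* 3 (2019) 871–876.

[5] Y. Huang, T. Zhang, Q. Zhu, The inverse problem of linear-quadratic differential games: When is a control strategies profile Nash?, arXiv:2207.05303 (2022).

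[6] A. Kumar, P. V. Reddy, Solution sets for inverse infinite-horizon linear-quadratic descriptor differential games, arXiv:2604.27460 (2026).

[7] Y. Wu, J. McMahan, Y. Chen, Y. Chen, X. Zhu, Q. Xie, Minimally modifying a Markov game to achieve any Nash equilibrium and value, *Proc. ICML* (2024).

[8] S. Govindan, R. Laraki, L. Pahl, On sustainable equilibria, *J. Econ. Theory* 213 (2023).

[9] J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Trans. Automat. Control* 16 (1971) 621–634.

[10] B. Varga, J. Inga, M. Lemmer, S. Hohmann, Ordinal potential differential games to model human-machine interaction in vehicle-manipulators, *Proc. IEEE CCTA* (2021).

[11] E. Maskin, Nash equilibrium and welfare optimality, *Rev. Econ. Stud.* 66 (1999) 23–38.
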